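# Higher Order Correlation Coefficients of Nearly Linear Order

Claude

*Autonomous unpublished manuscript*

**Summary :** Blacher proved that empirical higher order correlation coefficients of fixed orders are asymptotically normal, with an explicit covariance. For polynomial coefficients, we prove that this approximation holds uniformly over all orders $o(n)$, where $n$ is the sample size. We assume that the marginals live on compact intervals and that the dependence density is positive and smooth. The range $o(n)$ is optimal. Without smoothness the threshold can fall to $\sqrt n$, and for independent normal variables it is $\frac14\log n$.

**Résumé :** Pour des marges sur un intervalle compact et une densité de dépendance positive et régulière, l'approximation normale des coefficients de corrélation polynomiaux empiriques vaut pour tous les ordres $o(n)$. Cette borne est optimale.

**Key Words :** Correlation coefficients, empirical orthogonal polynomials, Rakhmanov's theorem, Stein's method, Hilbertian test.

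## 1 Introduction

Higher order correlation coefficients describe the dependence of two random variables by means of orthonormal functions (cf [2], [3]). Fine dependences appear only at high orders, so one would like the orders to increase with the sample size. In this paper we determine how fast they may increase.

**Notations 1.1** *Let $(X_\ell,Y_\ell)$, $\ell\le n$, be independent copies of $(X,Y)$. Let $\mathcal Q,\mu,\mu'$ be the laws of $(X,Y),X,Y$, and let $\mathcal Q_n,\mu_n,\mu'_n$ be the empirical laws. We write $\mu(u)=\int u\,d\mu$.*

*Let $\{P_i\}$, $\{Q_j\}$ be orthonormal families of $L^2(\mu)$, $L^2(\mu')$ with finite fourth moments and $P_0=Q_0=1$. The Gram-Schmidt process in $L^2(\mu_n)$, $L^2(\mu_n')$ turns them into $\{P_i^n\}$, $\{Q_j^n\}$, a function being set to $0$ when the process degenerates. We put*
$$\rho_{i,j}=\mathbb E\{P_i(X)Q_j(Y)\},\qquad \hat\rho^n_{i,j}=\frac1n\sum_\ell P_i^n(X_\ell)Q_j^n(Y_\ell),$$
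$$G_{i,j}=\sum_{s<i}\rho_{s,j}P_s,\qquad G^*_{i,j}=\sum_{t<j}\rho_{i,t}Q_t,$$
$$C_{i,j}(x,y)=P_i(x)Q_j(y)-\frac{\rho_{i,j}}2\big[P_i(x)^2+Q_j(y)^2\big]-P_i(x)G_{i,j}(x)-Q_j(y)G^*_{i,j}(y).$$
*Norms $\|.\|_p$ refer to the true laws, and $K$ is a constant which may change from line to line.*

**Notations 1.2** *We say that $\mathcal N(h_n)$ holds if, for every fixed $r$, the Prokhorov distance between the law of*
$$\sqrt n\,\big(\hat\rho^n_{i_\nu,j_\nu}-\rho_{i_\nu,j_\nu}\big)_{\nu\le r}$$
*and the centred normal law with covariances $\mathcal Q(C_{i_\nu,j_\nu}C_{i_{\nu'},j_{\nu'}})$ tends to $0$, uniformly over all choices of orders $1\le i_\nu,j_\nu\le h_n$.*

Theorem 6.6 of Blacher [3] says that $\mathcal N(h)$ holds for constant $h$. (Its statement extends the sums $G_{i,j}$, $G^*_{i,j}$ over a range common to all $(i,j)$. Its proof gives the ranges above, which are the correct ones.)

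In theorem 2.1 we first give a quantitative form of that theorem, valid for any dependence. It reaches orders $o(\sqrt n)$ at best. To go further we need the following hypotheses. We set
$$\kappa_{i,j}=\max\Big(\Big\|\sum_{s\le i}P_s^2\Big\|_2,\Big\|\sum_{t\le j}Q_t^2\Big\|_2\Big),\qquad \Lambda_h=\kappa_{h,h}\,\max_{s\le h}\,\max\big(\|P_s\|_4^2,\|Q_s\|_4^2\big).$$

**Hypotheses 1.1**

*(H1) $\mu$ and $\mu'$ are carried by $[-1,1]$, and their absolutely continuous parts have densities which are positive almost everywhere on $[-1,1]$. The $P_i$ and $Q_j$ are the orthonormal polynomials.*

*(H2) $\mathcal Q$ has a density $f$ with respect to $\mu\otimes\mu'$ which is continuous and positive on $[-1,1]^2$.*

*(H3) Let $e_h$ be the uniform distance from $f$ to the polynomials of degree at most $h$ in each variable. Then $\Lambda_{ch}\,e_h\to0$ as $h\to\infty$, for every integer $c\ge1$.*

Hypothesis (H1) allows atoms, singular parts and arbitrarily rough densities. Under (H1), hypothesis (H3) holds for every analytic $f$, in particular under independence. For uniform marginals it is enough that $f\in C^s$ for some $s>1$ (proposition 3.1).

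Our main result is theorem 5.1: **under hypotheses 1.1, $\mathcal N(h_n)$ holds for every $h_n=o(n)$.** The estimator, its centring and its covariance are those of [3]. Note that $\hat\rho^n_{i,j}=0$ as soon as $i\ge n$. Section 7 gives three exact thresholds.

| Marginals | Dependence | Validity of $\mathcal N(h_n)$ |
|---|---|---|
| uniform | every positive $f\in C^s$, $s>1$ | if and only if $h_n=o(n)$ |
| arcsine | every joint law | if and only if $h_n=o(\sqrt n)$ |
| normal | independence | for $h_n=\lfloor c\log n\rfloor$: true if $c<\frac14$, false if $c>\frac14$ |

The number $r$ of coefficients considered together stays fixed, and we do not claim that (H3) is the weakest smoothness condition.

The limit theorems that we know for such coefficients concern fixed orders (cf [2], [3], [11]). For the related partial correlations and projection parameters, Kuchibhotla, Rinaldo and Wasserman [12] allow the dimension to grow, at best up to about $\sqrt n$. Theorem 2.1 is of that type. Larger dimensions are reached by correcting the bias of the estimator (cf [6], [7]), or by assuming a nearly linear model in which no observation dominates (cf [5]). The main difficulty here is that, for uniform marginals and degrees much larger than $\sqrt n$, the empirical Gram matrix is not close to the identity (cf [8] for this stability problem). So we cannot expand $P_i^n$ around $P_i$.

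We use two other tools. The first is a version for $\mu_n$, in all degrees $o(n)$, of the theorems of Rakhmanov [15] and of Máté, Nevai and Totik [13], [14]. Its proof combines their use of Bernstein-Szegő measures with the leave-one-out formula of least squares. The earlier asymptotics that we know for discrete measures concern the distribution of zeros [16], regularly spaced nodes [1], or, for spectral measures of random matrices, degrees up to a small power of the size [9].

The second tool is Stein's method of transpositions (cf [18], [4]). Exchanging two of the $Y_\ell$ leaves every empirical polynomial unchanged, and the weight $1/f$ makes this exchange preserve the law. Given the two marginal samples, the pairing is a Gibbs permutation (cf [10] for central limit theorems in such models). In our case the scores are random and oscillate faster and faster.

## 2 Elementary properties

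In this section the families and the dependence are arbitrary. By the Schwarz inequality,
$$\|u\|_4\le\kappa_{i,j}^{1/2}\|u\|_2\quad\text{for }u\in\operatorname{span}(P_0,\dots,P_i)\text{ or }u\in\operatorname{span}(Q_0,\dots,Q_j).\tag{1}$$
Let $M_{i,j}$ be the largest of $\|P_i\|_4^2,\|Q_j\|_4^2,\|G_{i,j}\|_4^2,\|G^*_{i,j}\|_4^2$. By (1), $M_{i,j}\le\kappa_{i,j}$.

**Theorem 2.1** *Let $i,j\ge1$ depend on $n$, with $\kappa_{i,j}=o(\sqrt n)$. Then $\mathcal Q(C_{i,j})=0$ and*
$$\hat\rho^n_{i,j}-\rho_{i,j}=\mathcal Q_n(C_{i,j})+O_p(M_{i,j}\kappa_{i,j}/n).$$

**Proof** The first claim follows from orthogonality. We drop the indices, denote empirical means by bars, and put $\delta=M\kappa/n$. Let $u=P_i$, $v=Q_j$, $A=(P_s)_{s<i}$ and $B=(Q_t)_{t<j}$. Computing variances gives
$$\overline{A\,{}^tA}=\mathbb I+O_p(\kappa/\sqrt n),\qquad \overline{Az}=\mathbb E\{Az\}+O_p(\sqrt\delta)\quad(z=u,v,G),$$
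in the Frobenius and Euclidean norms. The same holds for $B$. So the empirical regression coefficients $a$ of $u$ on $A$, and $b$ of $v$ on $B$, are $O_p(\sqrt\delta)$.

With probability tending to 1, $\hat\rho^n=N/\sqrt{D_1D_2}$, where $N$ is the empirical scalar product of the two residuals and $D_1,D_2$ are their squared norms. Since $\mathbb E\{A(v-G)\}=0$, we have ${}^ta\,\overline{Av}={}^ta\,\overline{AG}+O_p(\delta)$. Also ${}^ta\,\overline{AG}=\overline{uG}$ by the normal equations. Treating $b$ in the same way, we obtain
$$N=\overline{uv-uG-vG^*}+O_p(\delta),\qquad D_1=\overline{u^2}+O_p(\delta),\qquad D_2=\overline{v^2}+O_p(\delta).$$
As $M^2/n\le\delta\to0$, the differences $N-\rho$, $D_1-1$, $D_2-1$ are $O_p(\sqrt\delta)$. Taylor's formula gives $\hat\rho^n-\rho=N-\frac\rho2(D_1+D_2)+O_p(\delta)$. ■

For fixed orders this gives back theorem 6.6 of [3].

## 3 Empirical orthogonal polynomials

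In this section we assume only (H1). Let $\omega$ be the arcsine law on $[-1,1]$. By (H1), $\omega$ has a density $\gamma=d\omega/d\mu$.

A probability $m$ on $[-1,1]$ lifts, by $z=e^{\pm\mathbf i\theta}$ and $x=\cos\theta$, to a symmetric probability on the unit circle. Its orthonormal polynomials $\varphi_k$ have real coefficients and no zero on the circle. Put $\varphi_k^*(z)=z^k\varphi_k(1/z)$. We use the following classical facts ([17], sections 1.5, 1.7 and 13.1). There are numbers $\alpha_k\in(-1,1)$ such that
$$\sqrt{1-\alpha_k^2}\;\varphi_{k+1}=z\varphi_k-\alpha_k\varphi_k^* .\tag{2}$$
For every polynomial $q$ of degree at most $k$,
$$\int q(x)\,|\varphi_k(z)|^{-2}\,\omega(dx)=m(q).\tag{3}$$
The orthonormal polynomials $p_i$ of $m$ satisfy $xp_i=a_{i+1}p_{i+1}+b_ip_i+a_ip_{i-1}$, and for $i\ge1$
$$p_i(x)^2\le\frac{2|\varphi_{2i}(z)|^2}{1-\alpha_{2i-1}},\tag{4}$$
$$4a_{i+1}^2=(1-\alpha_{2i-1})(1-\alpha_{2i}^2)(1+\alpha_{2i+1}),\qquad 2b_i=(1-\alpha_{2i-1})\alpha_{2i}-(1+\alpha_{2i-1})\alpha_{2i-2}.\tag{5}$$
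Each relation involves finitely many moments. It remains true when $m$ has finite support, provided the number of support points exceeds the degrees involved.

For $m=\mu$ we write $\varphi_k,\alpha_k$, and for $m=\mu_n$ we write $\varphi_k^n,\alpha_k^n$. Let $z_\ell=e^{\mathbf i\arccos X_\ell}$.

**Lemma 3.1** *Let $k\to\infty$ with $k=o(n)$. Let $\mathcal E$ be the event that $X_2,\dots,X_n$ take more than $k+1$ distinct values, and let $U=\mathbb 1_{\mathcal E}|\varphi_k^n(z_1)|^2$. Then $U\to\gamma(X_1)$ in $L^1$, and $\alpha_k^n\to0$ in probability.*

*Moreover $|\varphi_k(z_1)|^2\to\gamma(X_1)$ in $L^1$, and $\alpha_k\to0$.*

**Proof** Since $\mu$ is not purely atomic, $P(\mathcal E)\to1$. By exchangeability, $\mathbb EU\le1$. A superscript $-$ will refer to the sample $X_2,\dots,X_n$. On $\mathcal E$ we put $V=|\varphi_k^-(z_1)|^2>0$.

*Step 1: $U/V\to1$ in probability.* Let $\Phi,\Phi^-$ be the monic multiples of $\varphi_k^n,\varphi_k^-$. Among real monic polynomials of degree $k$, they minimize respectively
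$$N=\sum_{\ell\ge1}|\Phi(z_\ell)|^2\qquad\text{and}\qquad N^-=\sum_{\ell\ge2}|\Phi^-(z_\ell)|^2 .$$
Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\Pi$ be the orthogonal projection onto the space of vectors $(p(z_\ell))_\ell$, with $p$ real of degree less than $k$. Let $H$ be its first $2\times2$ diagonal block. This block is positive semidefinite, and $\mathbb E\operatorname{tr}H\le k/n$ by exchangeability. So $H\to0$ in probability.

We have $(\Phi(z_\ell))_\ell=(\mathbb I-\Pi)(\Phi^-(z_\ell))_\ell$, and $\Pi$ annihilates $(0,\Phi^-(z_2),\dots,\Phi^-(z_n))$. Hence
$$\Phi(z_1)=(\mathbb I-H)\Phi^-(z_1),$$
and $|\Phi(z_1)|/|\Phi^-(z_1)|\to1$. By minimality, $N^-\le N\le N^-+|\Phi^-(z_1)|^2$. Since $|\Phi(z_1)|^2/N=U/n\to0$, we get $N^-/N\to1$. As $V=(n-1)|\Phi^-(z_1)|^2/N^-$, step 1 follows.

*Step 2: convergence of $U$.* Choose a polynomial $p$ with $\|p-\sqrt\gamma\|_2\le\epsilon$. Evaluating $p$ and $\gamma$ at $X_1$, put $Z=\mathbb 1_{\mathcal E}|p|\sqrt{\gamma/V}$. Integrate first in $X_1$ and use (3). For large $n$ this gives
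$$\mathbb EZ^2=\mathbb E\Big\{\mathbb 1_{\mathcal E}\frac1{n-1}\sum_{\ell\ge2}p(X_\ell)^2\Big\}\le\mu(p^2).$$
By step 1, $\sqrt U Z\to|p|\sqrt\gamma$ in probability. Fatou's lemma and $\mu(\gamma)=1$ give
$$\limsup\mathbb E(\sqrt U-Z)^2\le1+\mu(p^2)-2\mu(|p|\sqrt\gamma)\le\epsilon^2 .$$
Now write
$$U-\gamma=\sqrt U(\sqrt U-Z)+(\sqrt UZ-|p|\sqrt\gamma)+\sqrt\gamma(|p|-\sqrt\gamma).$$
The middle term is $o_p(1)$, and the other two have $L^1$ norm at most $\epsilon+o(1)$. So $U\to\gamma$ in probability. Since $\mathbb EU\le\mathbb E\gamma$, Scheffé's lemma gives convergence in $L^1$.

*Step 3: convergence of $\alpha_k^n$.* Steps 1 and 2 apply to $k$ and to $k+1$. Thus $|\varphi^-_k(z_1)|^2$ and $|\varphi^-_{k+1}(z_1)|^2$ both tend to $\gamma(X_1)$ in probability. Under the probability $\gamma(X_1)dP$, their ratio therefore tends to 1. Under this probability $X_1$ has law $\omega$ and is independent of $X_2,\dots,X_n$, whose law is unchanged.

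By (2), with $\alpha=\alpha_k^-$ and $\beta=z\varphi_k^-/(\varphi_k^-)^*$, we have on the circle
$$|\varphi^-_{k+1}/\varphi^-_k|^2=\frac{1+\alpha^2-2\alpha\operatorname{Re}\beta}{1-\alpha^2}.$$
The function $\beta$ is a finite Blaschke product vanishing at 0. Its positive powers have mean zero, so it is uniformly distributed on the circle. Hence the ratio is at least $1+\alpha^2$ on a set of $\omega$-measure at least $1/2$. This forces $\alpha_k^-\to0$ in probability. It remains to replace $n$ by $n+1$.

The last assertion is classical. It also follows from steps 2 and 3 with $U=V=|\varphi_k(z_1)|^2$. ■

**Notations 3.1** *A sequence of functions $A=A_n(x)$, deterministic or determined by $\mu_n$, is called admissible if the variables $A_n(X_1)^2$ are uniformly integrable. Admissible functions $B(y)$ are defined in the same way.*

**Theorem 3.1** *Assume (H1). Let $s,s'\ge0$ be $o(n)$, and let $u$ be continuous.*

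*(a) $P_s^n$ and $P_s$ are admissible.*

*(b) $\mu_n(uP_s^nP_{s'}^n)-\mu(uP_sP_{s'})\to0$ in probability.*

*(c) If $s\to\infty$ and $s'-s=t$ is fixed, both terms in (b) tend to $\frac1\pi\int_0^\pi u(\cos\theta)\cos(t\theta)\,d\theta$.*

**Proof** By taking subsequences, we may suppose that each of $s$, $s'$, $s-s'$ is constant or tends to $\pm\infty$.

(a) If $s$ is constant, then $P_s^n\to P_s$ uniformly, almost surely. Since $\mathbb EP_s^n(X_1)^2\le1$, Scheffé's lemma applies.

If $s\to\infty$, let $\mathcal B$ be the event that the sample has more than $2s+2$ distinct values and $|\alpha^n_{2s-1}|\le1/2$. On $\mathcal B$, (4) gives $P_s^n(X_1)^2\le4U$, with $k=2s$. Since $\mathcal B$ is symmetric in the sample, $\mathbb E\{P_s^n(X_1)^2\mathbb 1_{\mathcal B^c}\}\le P(\mathcal B^c)\to0$. Lemma 3.1 concludes. For $P_s$ we use (4) directly.

(b), (c) Both terms are linear forms in $u$ of norm at most 1, so we may take $u$ polynomial. If $|s-s'|>\deg u$, both vanish. If $s,s'$ are constant, we use the law of large numbers.

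In the remaining case, each term is a fixed polynomial in the recurrence coefficients whose indices lie at bounded distance from $s$. By (5) and lemma 3.1, these coefficients tend to $a=1/2$ and $b=0$. The limit is therefore the same as for the Chebyshev polynomials $\sqrt2\cos s\theta$, which is the value in (c). ■

**Proposition 3.1** *Under (H1), hypothesis (H3) holds in each of the following cases.*

*(i) $f$ is real analytic on the closed square.*

*(ii) $f\in C^3$, and $\mu,\mu'$ dominate a positive multiple of Lebesgue measure on $[-1,1]$.*

*(iii) $f$ is in a Hölder class $C^s$ with $s>1$, and each marginal is uniform or arcsine.*

**Proof** By the theorems of Bernstein and Jackson, $e_h$ decreases geometrically if $f$ is analytic, and $e_h=O(h^{-s})$ if $f\in C^s$.

(i) By (2) and $\alpha_k\to0$, we have $\|\varphi_k\|_\infty=e^{o(k)}$. By (4), $\Lambda_h=e^{o(h)}$.

(ii) The sum $\sum_{i\le h}P_i(x)^2$ is the maximum of $p(x)^2/\mu(p^2)$ over $\deg p\le h$. Comparison with the Legendre case bounds it by $Kh^2$. Its mean is $h+1$. So $\kappa_{h,h}\le Kh^{3/2}$, $\|P_i\|_4^2\le Kh$ and $\Lambda_h\le Kh^{5/2}$.

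(iii) For the uniform law, $P_i(x)^2\le K\min(i+1,(1-x^2)^{-1/2})$ (cf [19], section 7.3), whence $\|P_i\|_4^4\le K\log(i+2)$. For the arcsine law, $P_i^2\le2$. So $\Lambda_h=O(h\log h)$. ■

## 4 Asymptotic covariances

In sections 4 and 5 we assume hypotheses 1.1. Statements made for $i\ge j$ have symmetric versions for $j\ge i$. We put $g_j(x)=\int Q_j(y)f(x,y)\mu'(dy)$, so that $\|g_j\|_\infty\le e_{j-1}$.

**Lemma 4.1** *For $i\ge j\ge1$, we have $M_{i,j}\kappa_{i,j}\le K\Lambda_i$ and*
$$C_{i,j}=P_i(x)[Q_j(y)-g_j(x)]+A(x)+B(y),\qquad\|A\|_2+\|B\|_2\le4e_{i-1}\Lambda_i^{1/2}.$$
*The last bound tends to 0 as $i\to\infty$.*

**Proof** Put $e=e_{i-1}$ and $\kappa=\kappa_{i,i}$. Since $|\int P_i(x)f(x,y)\mu(dx)|\le e$, Bessel's inequality gives $\sum_t\rho_{i,t}^2\le e^2$. So $|\rho_{i,j}|\le e$, and $\|G^*_{i,j}\|_4\le e\kappa^{1/2}$ by (1).

The function $g_j$ is within $e$, uniformly, of a polynomial of degree less than $i$, and $G_{i,j}$ is its projection on these polynomials. So $\|G_{i,j}-g_j\|_4\le2e\kappa^{1/2}$ by (1).

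Take $A=-\frac12\rho_{i,j}P_i^2-P_i(G_{i,j}-g_j)$ and $B=-\frac12\rho_{i,j}Q_j^2-Q_jG^*_{i,j}$. Hölder's inequality gives the stated bound, which tends to 0 by (H3). The same estimates show that $\|G_{i,j}\|_4$ and $\|G_{i,j}^*\|_4$ are bounded, which gives the first claim. ■

Now fix $r$ sequences of pairs $(i_\nu,j_\nu)$ with $d_\nu=\max(i_\nu,j_\nu)=o(n)$. By lemma 4.1, the $C_{i,j}$ are bounded in $L^2(\mathcal Q)$. So every subsequence has a further subsequence along which:

- each index is constant or tends to infinity, and the sign of each $i_\nu-j_\nu$ is constant;
- $\mathcal Q(C_{i_\nu,j_\nu}C_{i_{\nu'},j_{\nu'}})$ has a limit $\sigma_{\nu,\nu'}$;
- $\Lambda_{cd_\nu}/\sqrt n$ has a limit in $[0,\infty]$ for every $\nu$ and every integer $c\ge1$.

We work along such a subsequence. We call $\nu$ *low* if the last limit is 0 for every $c$, and *high* otherwise.

If $\nu$ is high, then $\sqrt n\le K\Lambda_{c_0d_\nu}$ for some $c_0$. By (H3) and the monotonicity of $\Lambda$,
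$$d_\nu\to\infty,\qquad\sqrt n\,e_{\lfloor d_\nu/3\rfloor}\to0,\qquad d_{\nu'}=o(d_\nu)\text{ for every low }\nu'.\tag{6}$$

**Notations 4.1** *For low $\nu$, let $\psi^\nu=C_{i_\nu,j_\nu}$. For high $\nu$ with $i=i_\nu\ge j=j_\nu$, let*
$$\psi^\nu(x,y)=a(x)[b(y)-g(x)],\qquad a=P_i^n,\quad b=Q_j^n,\quad g(x)=\int b_0(y)f(x,y)\mu'(dy),$$
*where $b_0=Q_j$ if $j$ is constant, and $b_0=0$ if $j\to\infty$. If $j>i$, we exchange the variables. We put $W_\nu=\sqrt n\,\mathcal Q_n(\psi^\nu)$ and $\mathcal R_n=\mu_n\otimes\mu'_n$.*

Thus $g$ is a continuous function which does not depend on $n$.

**Lemma 4.2** *(a) $\sqrt n(\hat\rho^n_{i_\nu,j_\nu}-\rho_{i_\nu,j_\nu})=W_\nu+o_p(1)$.*

*(b) $\psi^\nu$ is a sum of at most four products $A(x)B(y)$ of admissible functions. Moreover $(\psi^\nu)^2$ is uniformly integrable under $\mathbb E\mathcal R_n$.*

*(c) If $\nu$ is high, then $\mathcal R_n(f\psi^\nu\psi^{\nu'})\to\sigma_{\nu,\nu'}$ in probability. If in addition $\nu'$ is low, then $\sigma_{\nu,\nu'}=0$.*

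**Proof** (a) For low $\nu$, use theorem 2.1 and lemma 4.1. For high $\nu$, the difference is $\sqrt n[\mu_n(ag)-\rho_{i,j}]$. By orthogonality its modulus is at most $2\sqrt n\,e_{i-1}$, which tends to 0 by (6).

(b) The decomposition follows from theorem 3.1 (a) and lemma 4.1. For low $\nu$ the factors are deterministic, and $\mathbb E\mathcal R_n\le K\mu\otimes\mu'$, which gives uniform integrability. For high $\nu$, since $\mu_n(a^2)\le1$ and $\mu_n'(b^2)\le1$,
$$\mathcal R_n\big(a^2b^2\mathbb 1_{|ab|>T^2}\big)\le\mu_n\big(a^2\mathbb 1_{|a|>T}\big)+\mu'_n\big(b^2\mathbb 1_{|b|>T}\big),$$
and theorem 3.1 (a) applies again.

(c) By lemma 4.1, in computing $\sigma_{\nu,\nu'}$ we may replace each high $C_{i,j}$ by $P_i(Q_j-g)$.

If $\nu'$ is high, then $f\psi^\nu\psi^{\nu'}$ is a sum of four terms $u(x,y)P_s^nP_{s'}^nQ_t^nQ_{t'}^n$, with $u$ fixed and continuous. Approximate $u$ uniformly by polynomials and apply theorem 3.1 (b) in each variable.

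If $\nu'$ is low, then $\psi^{\nu'}$ has degree at most $2d_{\nu'}=o(i)$ in $x$, and its norm in $L^2(\mathcal R_n)$ is $O_p(1)$. Replace $f$ and $g$ by fixed polynomials within $\epsilon$. This changes the empirical integral by $\epsilon O_p(1)$ and the true integral by $O(\epsilon)$. For large $n$, both integrals in $x$ are then zero by orthogonality. ■

## 5 Asymptotic distribution

We put $\lambda=1/f$ and $\lambda_\ell=\lambda(X_\ell,Y_\ell)$. For a function $\psi$ we write $\psi_{\ell m}=\psi(X_\ell,Y_m)$. For a function $F$ of the sample, $F^{\ell m}$ is its value after $Y_\ell$ and $Y_m$ are exchanged.

For $\ell\ne m$, under the probability $\lambda_\ell\lambda_m\,dP$, the variables $X_\ell,X_m,Y_\ell,Y_m$ are independent of each other and of the other observations. Their laws are $\mu,\mu,\mu',\mu'$. The exchange preserves this probability, and it preserves $\mu_n$ and $\mu_n'$. So, for bounded $F$ and integrable $\psi$ determined by $(\mu_n,\mu_n')$,
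$$\mathbb E\{\lambda_\ell\lambda_m\psi_{\ell\ell}F\}=\mathbb E\{\lambda_\ell\lambda_m\psi_{\ell m}F^{\ell m}\}.\tag{7}$$
This is trivially true for $\ell=m$. Taking $F=1$, we get
$$\mathbb E\mathcal Q_n(\psi)\le K\,\mathbb E\mathcal R_n(\psi)\qquad\text{for }\psi\ge0.\tag{8}$$

**Lemma 5.1** *Let $A(x),A'(x),B(y)$ be admissible. Then*
$$\mathcal Q_n(\lambda AA')=\mu_n(AA')+o_p(1),\qquad\mathcal Q_n(\lambda AB)=\mu_n(A)\mu'_n(B)+o_p(1).$$

**Proof** By truncation and the Schwarz inequality, we may suppose that the functions are uniformly bounded. Given all the $X_\ell$, the $\lambda_\ell$ are independent, bounded and of mean 1. This proves the first claim, and symmetrically its version in $y$.

Let $T=\mathcal Q_n(\lambda AB)$ and $F=T-\mu_n(A)\mu_n'(B)$. Then $|F^{\ell m}-F|\le K/n$. Averaging (7) over $\ell,m$, with $\psi=AB$, gives
$$\mathbb E\{\mathcal Q_n(\lambda)TF\}=\mathbb E\{\mathcal Q_n(\lambda A)\mathcal Q_n(\lambda B)F\}+O(1/n).$$
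By the first claim, this reads $\mathbb EF^2=o(1)$. ■

**Lemma 5.2** *Let $\nu$ be high, and put $w_{\ell m}=\lambda_\ell\lambda_m(f\psi^\nu)_{\ell m}$. Let $\psi=\psi^{\nu'}$, for any $\nu'$. The following limits hold in $L^1$.*

*(a) $[\mathcal Q_n(\lambda)-1]W_\nu\to0$.*

*(b) $n^{-3/2}\sum_{\ell,m}w_{\ell m}\to0$.*

*(c) $n^{-2}\sum_{\ell,m}w_{\ell m}(\psi_{\ell m}+\psi_{m\ell}-\psi_{\ell\ell}-\psi_{mm})\to\sigma_{\nu,\nu'}$.*

**Proof** Suppose $i\ge j$. Let $u(x),v(y)$ be continuous and let $B(y)$ be admissible. By lemma 5.1 and theorem 3.1, in probability,
$$\mathcal Q_n(\lambda uaB)\to0,\qquad\mathcal Q_n(\lambda vb)\to\mu'(vb_0),\qquad\mathcal Q_n(\lambda v)\to\mu'(v).\tag{9}$$
For $p$ continuous on the square, put $Lp(x)=\int p(x,y)[b_0(y)-g(x)]\mu'(dy)$. The operator $L$ is bounded for the uniform norms, and $Lf=0$.

(a) Write $\mathcal Q_n(\psi^\nu)=\mathcal Q_n(\lambda f\psi^\nu)$ and approximate $f$ by polynomials. By (9), $\mathcal Q_n(\psi^\nu)\to0$ in probability. This variable is bounded, so it tends to 0 in $L^2$. Finally $\sqrt n[\mathcal Q_n(\lambda)-1]$ is bounded in $L^2$.

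(b) As functions of $x$, both $f(x,y)$ and $f(x,y)g(x)$ are within $Ke_{\lfloor i/3\rfloor}$ of polynomials of degree less than $i$. Such polynomials are orthogonal to $a$ in $L^2(\mu_n)$. So replacing $\lambda_\ell$ by $\lambda_\ell-1$ in $w_{\ell m}$ changes the quantity in (b) by at most $K\sqrt n\,e_{\lfloor i/3\rfloor}\to0$. It remains to prove $R(f)\to0$, where
$$R(p)=n^{-3/2}\sum_{\ell,m}(\lambda_\ell-1)\lambda_m(p\psi^\nu)_{\ell m}.$$
With $S(u)=n^{-1/2}\sum_\ell(\lambda_\ell-1)a(X_\ell)u(X_\ell)$, we have
$$R(p)=\frac1n\sum_m\lambda_m\Big[b(Y_m)\,S\big(p(.,Y_m)\big)-S\big(g\,p(.,Y_m)\big)\Big].$$

If $|u|\le1$, then $\mathbb ES(u)^2\le K$, even when $u$ depends on $Y_m$. Indeed, given $Y_m$ and all the $X_\ell$, the terms with $\ell\neq m$ are independent and centred. The term $\ell=m$ is bounded, because $a(X_m)^2\le n$. By the Schwarz inequality in $m$, we deduce $\|R(p)\|_2\le K\|p\|_\infty$.

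For a polynomial $p=\sum_tp_t(x)y^t$, (9) gives
$$R(p)=\sum_t\big[S(p_t)\mathcal Q_n(\lambda y^tb)-S(gp_t)\mathcal Q_n(\lambda y^t)\big]=S(Lp)+o_p(1).$$
Since $Lf=0$, both $S(Lp)$ and $R(f)-R(p)$ have $L^2$ norm at most $K\|f-p\|_\infty$. So $R(f)\to0$ in probability. Being bounded in $L^2$, it tends to 0 in $L^1$.

(c) We have $n^{-2}\sum w_{\ell m}^2\le K$. By lemma 4.2 (b) and (8), the quantity in (c) is bounded in $L^2$. So it is enough to prove convergence in probability. The same bounds allow us to approximate the factor $f$ of $w_{\ell m}$ uniformly by polynomials, which separates the sums over $\ell$ and $m$. We write $\psi$ as a sum of admissible products $A(x)B(y)$.

For the term $\psi_{\ell m}$, the first claim of lemma 5.1 removes the weights $\lambda_\ell$ and $\lambda_m$. This term is therefore $\mathcal R_n(f\psi^\nu\psi)+o_p(1)$, which tends to $\sigma_{\nu,\nu'}$ by lemma 4.2 (c).

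For the term $\psi_{m\ell}$, each sum over $\ell$ has the form $\mathcal Q_n(\lambda uaB)$ and tends to 0 by (9). Each sum over $m$ is $O_p(1)$.

For the last two terms, (9) and $Lf=0$ give
$$\Big|\frac1n\sum_mw_{\ell m}\Big|\le o_p(1)\,|a(X_\ell)|,\qquad\Big|\frac1n\sum_\ell w_{\ell m}\Big|\le o_p(1)\,\big(1+|b(Y_m)|\big),$$
uniformly in $\ell$ and in $m$ respectively. Since $\mathcal Q_n(\psi^2)=O_p(1)$, both terms tend to 0. ■

We can now prove the main result.

**Theorem 5.1** *Under hypotheses 1.1, $\mathcal N(h_n)$ holds for every sequence $h_n=o(n)$.*

**Proof** By the subsequence argument of section 4 and lemma 4.2 (a), it is enough to prove that $(W_\nu)$ converges in law to $N(0,\sigma)$.

Let $t$ vary in a bounded subset of $\mathbb R^r$. Put $\Psi=\sum t_\nu\psi^\nu$, $F=\exp(\mathbf i\sum t_\nu W_\nu)$ and $\chi_n(t)=\mathbb EF$. Then
$$F^{\ell m}=Fe^{\mathbf i\Delta_{\ell m}/\sqrt n},\qquad\Delta_{\ell m}=\Psi_{\ell m}+\Psi_{m\ell}-\Psi_{\ell\ell}-\Psi_{mm}.$$
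Let $\nu$ be high. Apply (7) to $f\psi^\nu$, sum over $\ell,m$ and multiply by $n^{-3/2}$. We obtain
$$\mathbb E\{\mathcal Q_n(\lambda)W_\nu F\}=n^{-3/2}\sum_{\ell,m}\mathbb E\big\{w_{\ell m}Fe^{\mathbf i\Delta_{\ell m}/\sqrt n}\big\}.$$
Replace the exponential by $1+\mathbf i\Delta_{\ell m}/\sqrt n$. By the Schwarz inequality, the square of the error is at most
$$Kn^{-2}\sum_{\ell,m}\mathbb E\min\big(\Delta_{\ell m}^2,\Delta_{\ell m}^4/n\big).$$
This tends to 0. Indeed, when $(\ell,m)$ is chosen uniformly at random, $\Delta_{\ell m}^2$ is uniformly integrable by lemma 4.2 (b) and (8). Lemma 5.2 now gives, uniformly in $t$,
$$\frac{\partial\chi_n}{\partial t_\nu}(t)=-(\sigma t)_\nu\,\chi_n(t)+o(1)\qquad\text{for every high }\nu .$$

Write $t=t'+t''$, where $t'$ contains the high coordinates and $t''$ the low ones. By lemma 4.2 (c), $\sigma$ is block diagonal for this splitting. Integrating along the segment from $t''$ to $t$ gives
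$$\chi_n(t)=e^{-\langle t',\sigma t'\rangle/2}\chi_n(t'')+o(1).$$
The low $W_\nu$ are normalized sums of independent centred variables with uniformly integrable squares. By Lindeberg's theorem, $\chi_n(t'')\to e^{-\langle t'',\sigma t''\rangle/2}$. ■

When both orders are large, the limit has a simple form: the dependence density becomes a spectral density.

**Theorem 5.2** *Assume hypotheses 1.1, and let $i,j\to\infty$ be $o(n)$. Then the array $\sqrt n(\hat\rho^n_{i+s,j+t}-\rho_{i+s,j+t})$, $(s,t)\in\mathbb Z^2$, converges in finite dimensional distributions to a centred stationary Gaussian field. Its covariance at lag $(s,t)$ is*
$$\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi f(\cos\theta,\cos\theta')\cos(s\theta)\cos(t\theta')\,d\theta\,d\theta'.$$

**Proof** By lemma 4.1, $\|C_{i,j}-P_iQ_j\|_2\to0$. Approximate $f$ by polynomials, and apply theorems 3.1 (c) and 5.1. ■

## 6 Hilbertian independence test

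The test of theorem 7.1 of [3] can now be built on high orders, without any smoothness of the marginals.

**Theorem 6.1** *Assume (H1), and suppose that $X$ and $Y$ are independent. Let $S_n$ be a deterministic set of $r$ pairs in $\{1,\dots,h_n\}^2$, with $r$ fixed and $h_n=o(n)$. Then $n\sum_{(i,j)\in S_n}(\hat\rho^n_{i,j})^2$ converges in law to $\chi^2_r$.*

**Proof** Here $f=1$ and $e_h=0$, and the functions $C_{i,j}=P_iQ_j$ are orthonormal. Apply theorem 5.1. ■

## 7 Examples

### 7.1 Legendre correlation coefficients

The range in theorem 5.1 cannot be enlarged, even for a polynomial $f$.

**Theorem 7.1** *Let the marginals be uniform on $[-1,1]$, and let $f=1+x(3y^2-1)/4$. Then $\mathcal N(h_n)$ holds if and only if $h_n=o(n)$.*

**Proof** Sufficiency is theorem 5.1. Suppose that $\mathcal N(h_n)$ holds, and that $h_n\ge\eta n$ along a subsequence, with $0<\eta<1/2$.

We have $\mathbb E\{Q_1(Y)|X\}=0$ and $\mathbb E\{Q_1(Y)^2|X\}=1+X/5$. Hence $\rho_{i,1}=0$ and $C_{i,1}=P_iQ_1$. Moreover
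$$\sqrt n\,\hat\rho^n_{i,1}=(1+o_p(1))Z_i,\qquad Z_i=n^{-1/2}\sum_\ell P_i^n(X_\ell)Q_1(Y_\ell),$$
where the factor $1+o_p(1)$ does not depend on $i$. Conditioning on the $X_\ell$ shows that $\mathbb EZ_i^4\le K$. So the normal approximation implies that of the covariances. This means that
$$\mathbb E\mu_n(xP_i^nP_{i'}^n)-\mu(xP_iP_{i'})\to0\quad\text{uniformly for }1\le i,i'\le\eta n.\tag{10}$$

Fix an integer $T$, and let $N=\lfloor\eta n/T\rfloor$. The polynomials
$$p_k=\sqrt{\frac2{T+1}}\sum_{s=1}^T\sin\Big(\frac{\pi s}{T+1}\Big)P^n_{(k-1)T+s},\qquad k=1,\dots,N,$$
are orthonormal in $L^2(\mu_n)$. By (10) and theorem 3.1 (c) for $\mu$,
$$\frac1N\sum_k\mathbb E\mu_n\big((1-x)p_k^2\big)\to1-\cos\frac\pi{T+1}\le\frac5{T^2}.$$

On the other hand, the weights $\frac1n\sum_kp_k(X_\ell)^2$ lie in $[0,1]$ and have sum $N$. So $\sum_k\mu_n((1-x)p_k^2)$ is at least the sum of the $N$ smallest numbers $1-X_\ell$. This sum has mean $N(N+1)/(n+1)$. We obtain $\eta/T\le5/T^2$, which is false for large $T$. ■

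### 7.2 Chebyshev correlation coefficients

Beyond $\sqrt n$, some hypothesis on the dependence is necessary.

**Theorem 7.2** *Let $\mu=\mu'=\omega$. Then $\mathcal N(h_n)$ holds for every joint law with these marginals if and only if $h_n=o(\sqrt n)$.*

**Proof** Here $P_i(\cos\theta)=\sqrt2\cos i\theta$, so $\kappa_{i,j}\le K\max(i,j)$. The functions $G_{i,j}$, $G^*_{i,j}$ are partial Fourier sums of functions bounded by $\sqrt2$. By the theorem of M. Riesz, partial Fourier sums are uniformly bounded operators on $L^4$. So $M_{i,j}$ and $\|C_{i,j}\|_4$ are bounded. Theorem 2.1 and Lyapunov's theorem give sufficiency.

Conversely, let $Y=2X^2-1$, so that $Q_t(Y)=P_{2t}(X)$. Take $i=2j\le h_n$, with $j\sim\eta\sqrt n$ along a subsequence and $\eta>0$. Then $\rho_{i,j}=1$ and $C_{i,j}(X,Y)=0$. With the notations of the proof of theorem 2.1, we have $u=v$, and $B$ is a subvector of $A$. So $(\hat\rho_{i,j}^n)^2=D_1/D_2$.

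Since $|A|^2\le2i$, the matrix Chernoff bound ([8], theorem 1) gives, for $0<\epsilon<1$ and some $c_\epsilon>0$,
$$P\big\{\|\overline{A\,{}^tA}-\mathbb I\|_{op}>\epsilon\big\}\le2i\,e^{-c_\epsilon n/i}\to0 .$$
Therefore $D_2-D_1=|\overline{Au}|^2-|\overline{Bu}|^2+o_p(j/n)$, and
$$\sqrt n\big[1-(\hat\rho^n_{i,j})^2\big]=\eta\,\xi_n+o_p(1),\qquad\xi_n=\frac nj\sum_{s<i,\ s\text{ odd}}\mu_n(P_sP_i)^2 .$$
We have $\mathbb E\xi_n=1$ and $\mathbb E\xi_n^2\le K$. So $\xi_n$ does not tend to 0 in probability, and $\mathcal N(h_n)$ fails. ■

### 7.3 Hermite correlation coefficients

Compact support cannot be dropped either, even under independence.

**Theorem 7.3** *Let $X$ and $Y$ be independent and $N(0,1)$, and let $h=\lfloor c\log n\rfloor$. For the polynomial coefficients, $\mathcal N(h)$ holds if $c<1/4$ and fails if $c>1/4$.*

**Proof** By monotonicity we may suppose $c<1/2$. Take $\beta\in(2c,1)$, and let $I=\{x^2\le2\beta\log n\}$. Cramér's inequality $P_s(x)^2\le2e^{x^2/2}$ gives $P_s^2\le2n^\beta$ on $I$.

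The recurrence $xP_s=\sqrt{s+1}P_{s+1}+\sqrt sP_{s-1}$ gives $\|x^mP_s\|_2^2\le[4(h+m)]^m$ for $s\le h$. Take $m=\lfloor\delta\log n\rfloor$, with $\delta>0$ and $2(c+\delta)<\beta$. By Markov's inequality, for some $\epsilon>0$,
$$\max_{s\le h}\mu(P_s^2\mathbb 1_{I^c})=O(n^{-\epsilon}).\tag{11}$$
Splitting over $I$ and $I^c$, we get $\mathbb E|\mu_n(P_sP_{s'})-\delta_{s,s'}|=O(n^{(\beta-1)/2}+n^{-\epsilon})$. So the empirical Gram matrix tends to $\mathbb I$ in Frobenius norm, and $\max_{s\le h}\mu_n((P_s^n-P_s)^2)\to0$ in probability.

Given $\mu_n$ and $\mu_n'$, the pairing of the two samples is uniform. So, for empirically centred $A(x)$, $B(y)$ determined by these laws, the conditional mean of $n\mathcal Q_n(AB)^2$ is $\frac n{n-1}\mu_n(A^2)\mu_n'(B^2)$. We may therefore replace $P_i^n$ and $Q_j^n$ by $P_i-\mu_n(P_i)$ and $Q_j-\mu'_n(Q_j)$. As $\mu_n(P_i)\mu'_n(Q_j)=O_p(1/n)$, we get, for all sequences $1\le i,j\le h$,
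$$\sqrt n\,\hat\rho^n_{i,j}=\sqrt n\,\mathcal Q_n(P_iQ_j)+o_p(1).$$

If $c<1/4$, choose $\beta<1/2$. Then $P_i^2Q_j^2=o(n)$ on $I\times I$, and (11) gives Lindeberg's condition.

If $c>1/4$, choose $\beta'\in(1/2,2c)$, and let $J=\{x^2>2\beta'\log n\}$. Since $n\mu(J)^2\to0$, with probability tending to 1 no observation falls in $J\times J$. By the recurrence, the moments of $x/(2\sqrt h)$ under $P_h^2d\mu$ tend to those of $\omega$. Hence
$$\mu(P_h^2\mathbb 1_J)\to\tau=\omega\{x^2>\beta'/(2c)\}>0 .$$
So $\sqrt n\,\hat\rho^n_{h,h}$ differs by $o_p(1)$ from $\sqrt n\,\mathcal Q_n(P_hQ_h\mathbb 1_{(J\times J)^c})$, whose variance is at most $1-\tau^2+o(1)$. By Fatou's lemma it cannot converge in law to $N(0,1)$. ■
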